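# Tailor for Curvature: Minimax Rates for Differentially Private Nonconvex Optimization with Heavy Tails via Spectral Clipping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sha et al. showed that clipped DPSGD with sub-Weibull gradient noise reaches gradient norm $\tilde O(\varphi^{1/4})$, where $\varphi\approx\sqrt d/(n\varepsilon)$. For Lipschitz losses, the best known efficient rates are $\varphi^{2/3}$, which depends on the dimension, and $(n\varepsilon)^{-1/2}$, which holds when the curvature has bounded trace. We give high probability bounds that depend on the whole curvature spectrum and improve on both, under heavy tails. First, clipped gradient descent with correlated noise attains the exponent $2/3$ with $d$ replaced by an effective dimension, and it needs no knowledge of the spectrum. Second, when a curvature bound is public, a new spectral clipping method does better still. For eigenvalues $j^{-a}$ with $0<a<2$ and tail index $\theta$, its error is
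$$\Theta\Big(\big(\log^{\theta}(n\varepsilon)\sqrt{\log(1/\delta)}\,/\,(n\varepsilon)\big)^{a/(a+1)}\Big).$$
We prove that this is optimal up to a constant among all $(\varepsilon,\delta)$-differentially private algorithms, whatever their running time. On these classes, nonconvex losses are no harder than convex quadratics.

## 1 Introduction

Private training clips each per-sample gradient and adds noise proportional to the clipping threshold [1]. Heavy-tailed gradients force the threshold up, and large models multiply the noise by $\sqrt d$. We ask how small the gradient of a smooth nonconvex empirical risk can be made in the presence of both effects.

Sha et al. [18] study gradient noise that is sub-Weibull with index $\theta$. Their Theorem 3.1 states
$$\frac1T\sum_t\min\{\|\nabla L_S(w_t)\|,\|\nabla L_S(w_t)\|^2\}\le O\big(\log^{\max(1,\theta)}(T/\delta)\log^{2\theta}(\sqrt T)\,\varphi^{1/2}\big),\tag{1}$$
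and their discriminative clipping reduces the logarithmic factors. In gradient norm, this is $\tilde O(\varphi^{1/4})$.

More is known for Lipschitz losses. Variance reduction gives $\varphi^{2/3}$ [2, 17, 21], which recent work still treats as the benchmark [22]. Exponential time gives $d^{2/3}/(n\varepsilon)$ when a near-minimizer lies in a known bounded set [14]. If the curvature has bounded trace, the dimension disappears, but the exponent drops to $1/2$ [23]. The standard lower bound, $\varphi$, comes from convex losses [2].

Two obstacles stand in the way of a dimension-free rate beyond $1/2$. First, trace bounds use the independence of the privacy noise from the current iterate. Variance reduction reuses its noise, so the gradient can align with it. Second, variance reduction re-estimates every coordinate at the same frequency, although the gradient changes slowly in flat directions.

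In this paper, we remove the first obstacle with a covering argument over the high-curvature subspace alone. We remove the second by refreshing each eigendirection at a rate proportional to the square root of its eigenvalue. The contributions are as follows.

- **A guarantee that adapts to unknown curvature (Theorem 3.1).** Under the assumptions of (1), we improve $\varphi^{1/2}$ to $\varphi^{4/3}$ and replace $d$ by an effective dimension. For eigenvalues $j^{-a}$ with $a>1$, the gradient norm is $\tilde O((n\varepsilon)^{-2a/(3a+1)})$ in every dimension.
- **Spectral clipping (Theorem 4.1).** Given a public curvature bound, the dimension in the $2/3$ term becomes a sum of square roots of eigenvalues.
- **The exact minimax rate (Theorem 4.2 and Corollary 4.3).** For $0<a<2$, the upper and lower bounds agree up to constants, including the powers of the tail factor and of $\log(1/\delta)$.

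For a flat spectrum, our exponent is the known $2/3$, now with heavy tails and high probability. We do not close the gap to the lower bound in that case, or for $a>2$. Both algorithms run in polynomial time, but they use full batches, whereas [18] uses mini-batches.

## 2 Preliminaries

### 2.1 Differentially Private Optimization

For a dataset $S=(z_1,\dots,z_n)$, let $\ell_i(w)=\ell(w,z_i)$ and $L_S=\frac1n\sum_i\ell_i$, with $w\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$. The map $\mathrm{clip}_c(v)=v\min\{1,c/\|v\|\}$ is the projection onto a ball, so it is 1-Lipschitz.

**Definition 2.1 (Differential Privacy).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(S)\in Y)\le e^\varepsilon\,\mathbb P(M(S')\in Y)+\delta$ for all events $Y$ and all $S,S'$ that differ in one record.

Throughout, $\varepsilon\le1$, $\delta\le1/e$ and $n\varepsilon\ge2$. The failure probability is $\gamma\le1/2$, and $C$ is a sufficiently large absolute constant. Set
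$$\varphi(x)=\frac{\sqrt{x\log(1/\delta)}}{n\varepsilon},\qquad \iota=\log\frac n\gamma,\qquad \rho=\frac{\varepsilon^2}{16\log(1/\delta)}.$$
Up to a logarithm, the $\varphi$ in (1) is $\varphi(d)$.

### 2.2 Curvature Bounds

**Definition 2.2 (Curvature Bound).** A positive semidefinite matrix $H$ is a *curvature bound* for $f$ if
$$|\langle\nabla f(w)-\nabla f(w'),v\rangle|\le\|w-w'\|_H\,\|v\|_H\qquad\text{for all }w,w',v.\tag{2}$$

For twice differentiable $f$, this says $-H\preceq\nabla^2f\preceq H$. Ordinary $\beta$-smoothness is the case $H=\beta I$. A generalized linear loss $\phi(\langle w,x\rangle)$ with $|\phi''|\le\beta$ has the bound $\beta xx^\top$.

### 2.3 Assumptions

**Assumption 2.1 (Sub-Weibull Gradient Noise).** For some $\theta\ge1/2$ and $K>0$, and every $w$,
$$\frac1n\sum_i\exp\Big(\big(\|\nabla\ell_i(w)-\nabla L_S(w)\|/K\big)^{1/\theta}\Big)\le2.$$

**Assumption 2.2 ($\beta$-Smoothness).** Every $\ell_i$ is $\beta$-smooth.

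**Assumption 2.3 (Initial Gap).** $L_S(0)-\inf L_S\le\Delta$.

The first two assumptions are those of [18], and $\Delta$ is hidden in the constant of (1). We assume no bound on the gradients. Privacy will hold whether or not these assumptions do. Both algorithms use the threshold
$$c=K\big(\theta+3\log(n\varepsilon)\big)^\theta+2\sqrt{\beta\Delta}.\tag{3}$$

## 3 Motivation and Rationale

### 3.1 Revisiting Clipped Gradient Descent with Correlated Noise

Algorithm 1 releases a clipped gradient every $q$ steps and gradient differences in between, as in [2, 9, 17]. An individual filter [10] stops using a record once it has spent its budget. With high probability no record is stopped, and the method is then clipped gradient descent with positively correlated noise.

> **Algorithm 1** Clipped descent with correlated noise
>
> **Input:** target accuracy $\alpha$.
>
> Set $q=\lceil c/\alpha\rceil$, $T=\lceil16\beta\Delta/\alpha^2\rceil$, $B=20\beta\Delta+c\alpha$, $\sigma^2=2B/(n^2\rho)$ and $w_0=0$.
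>
> For $t=0,\dots,T-1$:
> 1. Compute $v_{i,t}=\mathrm{clip}_c(\nabla\ell_i(w_t))$.
> 2. Put $u_{i,t}=v_{i,t}/\sqrt q$ if $q\mid t$, and $u_{i,t}=v_{i,t}-v_{i,t-1}$ otherwise.
> 3. Release $U_t=\frac1n\sum_iu_{i,t}\,\mathbf 1\{\sum_{j\le t}\|u_{i,j}\|^2\le B\}+\mathcal N(0,\sigma^2I)$.
> 4. Put $g_t=\sqrt q\,U_t$ if $q\mid t$, and $g_t=g_{t-1}+U_t$ otherwise.
> 5. Update $w_{t+1}=w_t-g_t/(4\beta)$.
>
> **Output:** $w_0,\dots,w_{T-1}$.

For the analysis only, take any curvature bounds $H_i\preceq\beta I$ for the $\ell_i$. The choice $H_i=\beta I$ is always available. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar H=\frac1n\sum_iH_i$, and define
$$d_\alpha=\max_i\frac{\operatorname{tr}H_i}{\beta}+\sum_j\min\Big\{1,\frac{c\lambda_j}{\alpha\beta}\Big\},\qquad \bar d=\min\{d,\ d_\alpha\log(c/\alpha)\}+\iota.$$

**Theorem 3.1 (Convergence with Unknown Curvature).** *Under Assumptions 2.1–2.3, suppose that*
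$$C\big[(c\beta\Delta)^{1/3}\varphi(\bar d)^{2/3}+c\,\varphi(\bar d)\big]\le\alpha\le\sqrt{\beta\Delta}.\tag{4}$$
*Then, with probability at least $1-\gamma$, Algorithm 1 satisfies $\frac1T\sum_{t<T}\|\nabla L_S(w_t)\|^2\le\alpha^2$.*

*Proof Sketch.* The noise may have an enormous norm, so we bound only its inner product with the gradient. During $q$ steps, motion in the flat directions barely changes the flat part of the gradient. The gradient can therefore adapt to the noise only through the remaining directions, and a net over those directions limits the adaptation. The full proof is in Appendix C. □

Since $\bar d\le d+\iota$, the theorem always bounds the left side of (1) by $\tilde O(\varphi^{4/3})$. The tail index enters the first term of (4) only through $\log^{\theta/3}(n\varepsilon)$, and it does not affect the dependence on $\gamma$.

Now suppose $\operatorname{tr}H_i=O(\beta)$, and treat $K,\beta,\Delta,\theta$ as constants. Then $d_\alpha=O(c/\alpha)$, which recovers the rate $(n\varepsilon)^{-1/2}$. If also $\lambda_j\le\beta j^{-a}$ with $a>1$, then $d_\alpha=O_a((c/\alpha)^{1/a})$. In that case (4) holds with
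$$\alpha=\tilde O\big((n\varepsilon)^{-2a/(3a+1)}\big),$$
a polynomial improvement. For generalized linear models, $\bar H$ is a multiple of the second moment matrix of the private features, and the algorithm never estimates it.

### 3.2 Motivation: Balance Refresh Cost and Drift

Algorithm 1 refreshes all directions equally often. By (2), however, a step $s$ changes a gradient by at most $\sqrt{\lambda_j}\,\|s\|_H$ in the $j$-th eigendirection of its curvature bound $H$. If $H$ is known, that direction can be refreshed less often by a factor $\sqrt{\lambda_j/\beta}$.

Directions with $\lambda_j\ll\alpha^2/\Delta$ need no attention at all, because a large gradient there would contradict Assumption 2.3. Directions just above this cutoff need only a constant number of refreshes. When they dominate $\sum_j\sqrt{\lambda_j}$, the whole run should cost about as much as one private gradient.

## 4 Spectral Clipping

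### 4.1 Overview

In this section, a public matrix $H$ is a curvature bound for every $\ell_i$. Its eigenvalues are $\beta=\lambda_1\ge\dots\ge\lambda_d$, and we set $\lambda_{d+1}=0$.

Fix $D$ with $\lambda_D>0$. Let $P$ project onto the span $V$ of the top $D$ eigenvectors. In Algorithm 2, all iterates and estimates lie in $V$, and $H$ and its powers are restricted to $V$. Write $\mathrm{clip}^H_\eta(v)=v\min\{1,\eta/\|v\|_{H^{-1}}\}$.

The method clips gradients to a ball and gradient differences to an ellipsoid. The matrix $\Gamma$ sets the refresh rates, and it maps the ball exactly onto the ellipsoid. One Gaussian mechanism therefore protects both terms.

> **Algorithm 2** Spectral clipping
>
> **Input:** $H$, $D$ and target accuracy $\alpha$. If $\alpha\ge\sqrt{2\beta\Delta}$, return $0$.
>
> Set $\eta=\alpha/(4\sqrt\beta)$, $T=\lfloor2\Delta/\eta^2\rfloor+1$, $\Gamma=(\eta/c)H^{1/2}$, $\sigma_0^2=4c^2/(n^2\rho)$ and $\sigma^2=48\Delta/(n^2\rho)$.
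>
> Let $G(w)=\frac1n\sum_iP\,\mathrm{clip}_c(\nabla\ell_i(w))$, $w_0=0$ and $g_0=G(0)+\mathcal N(0,\sigma_0^2I)$.
>
> For $t=0,\dots,T-1$:
> 1. If $\|g_t\|\le\alpha/2$, return $w_t$.
> 2. Let $h_t$ minimize $\|h\|_{H^{-1}}$ subject to $\|h-g_t\|\le\alpha/4$.
> 3. Update $w_{t+1}=w_t-\eta H^{-1}h_t/\|h_t\|_{H^{-1}}$.
> 4. Release
> $$g_{t+1}=g_t+\Gamma\big(G(w_t)-g_t\big)+\frac1n\sum_i\mathrm{clip}^H_\eta\big(P\nabla\ell_i(w_{t+1})-P\nabla\ell_i(w_t)\big)+\mathcal N(0,\sigma^2H).$$
>
> Return $w_T$.

Step 2 keeps $H^{-1}$ from amplifying the noise in flat directions. Its solution has the form $H(H+\mu I)^{-1}g_t$, so it requires only a search over the scalar $\mu$.

### 4.2 Convergence of Spectral Clipping

**Theorem 4.1 (Convergence with Public Curvature).** *Under Assumptions 2.1 and 2.3, let $s_D=\sum_{j\le D}\sqrt{\lambda_j/\beta}$ and*
$$\alpha=C\Big[\sqrt{\lambda_{D+1}\Delta}+c\,\varphi(D+\iota)+(c\beta\Delta)^{1/3}\varphi(s_D+\iota)^{2/3}\Big].\tag{5}$$
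*With probability at least $1-\gamma$, the output $\hat w$ of Algorithm 2 satisfies $\|\nabla L_S(\hat w)\|\le\alpha$.*

*Proof Sketch.* In direction $j$, each step injects variance proportional to $\lambda_j$ and forgets a fraction of the error proportional to $\sqrt{\lambda_j}$. The accumulated variance is thus proportional to $\sqrt{\lambda_j}$. As long as the estimate is accurate, the direction chosen in steps 2 and 3 decreases $L_S$ by $\eta^2/2$. The full proof is in Appendix D. □

### 4.3 Tight Guarantees for Spectral Clipping

The trade-off between the first two terms of (5) cannot be avoided.

**Theorem 4.2 (Lower Bound).** *Fix $H,K,\theta,\Delta$. Suppose $\delta\le n^{-1.1}$, $2500\log(1/\delta)\le D\le d$ and $\varphi(D)\le1/16$. There is a convex quadratic loss with curvature bound $H$ for which the following holds. For every $(\varepsilon,\delta)$-DP algorithm, some dataset satisfying Assumptions 2.1 and 2.3 has*
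$$\|\nabla L_S(\hat w)\|\ge c_\theta\min\Big\{\sqrt{\lambda_D\Delta},\ K\log^\theta\big(1/\varphi(D)\big)\,\varphi(D)\Big\}$$
*with probability greater than $1/10$. Here $c_\theta>0$ depends only on $\theta$.*

*Proof Sketch.* We place a fingerprinting code on a fraction of about $\varphi(D)$ of the records. These records receive gradients as large as the tail condition allows. The full proof is in Appendix E. □

**Corollary 4.3 (Exact Minimax Rate).** *Fix $0<a<2$ and $K,\theta,\beta,\Delta$, and let $H$ have eigenvalues $\lambda_j=\beta j^{-a}$. Let $n\varepsilon\to\infty$, with $\delta\le n^{-1.1}$ and $\log(1/\delta)=(n\varepsilon)^{o(1)}$. Put*
$$\xi=\frac{K\log^\theta(n\varepsilon)\sqrt{\log(1/\delta)}}{n\varepsilon},\qquad D_\star=\big\lceil(\beta\Delta/\xi^2)^{1/(a+1)}\big\rceil .$$
*If $d\ge D_\star$, the smallest gradient norm that an $(\varepsilon,\delta)$-DP algorithm can guarantee with probability $9/10$ is*
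$$\Theta\Big((\beta\Delta)^{\frac1{2a+2}}\ \xi^{\frac a{a+1}}\Big).$$
*The constants depend only on $a$ and $\theta$, and Algorithm 2 attains this rate.*

*Proof.* Take $D=D_\star$ and $\gamma=1/10$, and let $\alpha_\star$ be the displayed rate. Then
$$\alpha_\star\asymp\sqrt{\beta\Delta}\,D^{-a/2}\asymp\xi\sqrt D,\qquad s_D\asymp D^{1-a/2}.$$
Both $D$ and $s_D$ grow as positive powers of $n\varepsilon$, so they eventually exceed $\iota$ and $2500\log(1/\delta)$. Eventually we also have $c\asymp K\log^\theta(n\varepsilon)$.

The first two terms of (5) are therefore $O(\alpha_\star)$. Since $\sqrt{\beta\Delta}\le c$, the cube of the third term is of order
$$c\beta\Delta\,D^{1-a/2}\varphi(1)^2\le\big(\sqrt{\beta\Delta}\,D^{-a/2}\big)\,c^2\varphi(D)^2=O(\alpha_\star^3).$$
Finally, $\log(1/\varphi(D))=(\frac a{a+1}-o(1))\log(n\varepsilon)$, so Theorem 4.2 gives the lower bound $\Omega(\alpha_\star)$. □

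At $a=2$, the same computation gives $\tilde\Theta((n\varepsilon)^{-2/3})$. For $a\le1$, the exponent alone could also be obtained by truncating to $V$ and applying a trace bound as in [23]. For $1<a\le2$, that route stops at $1/2$, and truncation followed by [2] gives only $2a/(3a+2)$.

### 4.4 Privacy Analysis

**Theorem 4.4 (Privacy Guarantee).** *For every differentiable loss and every dataset, the full sequences of iterates of Algorithms 1 and 2 are $(\varepsilon,\delta)$-DP.*

*Proof.* We check the condition of Lemma B.4. Fix the earlier releases, so that the iterates agree on the two neighboring datasets.

In Algorithm 1, the vectors that any one record contributes have squared norms summing to at most $B$. The normalized squared shifts therefore sum to at most $4B/(n^2\sigma^2)=2\rho$.

In Algorithm 2, the first release contributes at most $(2c/n)^2/\sigma_0^2=\rho$. In each later release, a record supplies two terms of $H^{-1}$-norm at most $\eta/n$, because $\|\Gamma v\|_{H^{-1}}=(\eta/c)\|v\|$. Since $\eta^2\le\Delta/8$, we have $T\eta^2\le3\Delta$. The later releases thus contribute at most $T(4\eta/n)^2/\sigma^2\le\rho$. □

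## 5 Related Work

**Private stationary points.** Our gradient trackers descend from SPIDER [9], STORM [7] and their private versions [2, 17, 21]. Clipping gradients and differences separately appears in [17]. The new ingredients here are the dimension-free analysis of the reused noise, the matrix-valued refresh rate and the noise-aware preconditioned step.

**Dimension-free bounds.** Rank-dependent rates for generalized linear models appear in [19, 2, 14]. Spectral or trace conditions for convex losses appear in [12, 15]. The closest nonconvex result is [23]. It needs a curvature bound only for $L_S$, whereas our faster rates use bounds on the individual losses. Anisotropic clipping and noise are used for convex problems in [3, 16]. For linear regression, correlated noise is known to improve the dependence on dimension [6].

**Heavy tails and lower bounds.** Moment conditions are treated in [8, 13], and together with correlated noise in [24]. Theorem 4.2 adapts fingerprinting [5], the group privacy argument of [20] and the reduction from mean estimation in [2]. It introduces no new lower bound technique. Its interest is that Algorithm 2 matches it without convexity.

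## 6 Conclusion

We replaced the dimension in private nonconvex optimization by spectral quantities, under sub-Weibull gradient noise. For public curvature bounds with eigenvalues $j^{-a}$ and $a<2$, this determines the minimax rate up to constants. Two questions remain open: whether that rate is attainable when the eigenvectors are unknown, and what the minimax rate is for a flat spectrum.

## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep learning with differential privacy. In *CCS*.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. 2023. Faster rates of convergence to stationary points in differentially private optimization. In *ICML*.

[3] H. Asi, J. Duchi, A. Fallah, O. Javidbakht, and K. Talwar. 2021. Private adaptive gradient methods for convex optimization. In *ICML*.

[4] M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

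[5] M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

[6] C. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, and A. Thakurta. 2024. Correlated noise provably beats independent noise for differentially private learning. In *ICLR*.

[7] A. Cutkosky and F. Orabona. 2019. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*.

[8] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi. 2023. Beyond uniform Lipschitz condition in differentially private optimization. In *ICML*.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

[10] V. Feldman and T. Zrnic. 2021. Individual privacy accounting via a Rényi filter. In *NeurIPS*.

[11] B. Laurent and P. Massart. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 5.

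[12] X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, and A. Thakurta. 2022. When does differentially private learning not suffer in high dimensions? In *NeurIPS*.

[13] A. Lowy and M. Razaviyayn. 2023. Private stochastic optimization with large worst-case Lipschitz parameter. In *ALT*.

[14] A. Lowy, J. Ullman, and S. J. Wright. 2024. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. In *ICML*.

[15] Y.-A. Ma, T. V. Marinov, and T. Zhang. 2022. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv preprint.

[16] P. Mangold, A. Bellet, J. Salmon, and M. Tommasi. 2022. Differentially private coordinate descent for composite empirical risk minimization. In *ICML*.

[17] T. Murata and T. Suzuki. 2023. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. In *ICML*.

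[18] H. Sha, Y. Wu, Y. Liu, Y. Cao, Y. Liu, R. Liu, and H. Chen. Tailor for tails: Differentially private stochastic optimization with heavy tails via discriminative clipping. Manuscript; see also arXiv:2405.17529.

[19] S. Song, T. Steinke, O. Thakkar, and A. Thakurta. 2021. Evading the curse of dimensionality in unconstrained private GLMs. In *AISTATS*.

[20] T. Steinke and J. Ullman. 2016. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7, 2.

[21] H. Tran and A. Cutkosky. 2022. Momentum aggregation for private non-convex ERM. In *NeurIPS*.

[22] D. Xu, Y. Tao, M. Ding, C. Fan, and D. Wang. 2026. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339.

[23] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He. 2024. DPZero: Private fine-tuning of language models without backpropagation. In *ICML*.

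[24] Differentially private learning with correlated-noise mechanisms and dynamic clipping. 2026. arXiv:2612.24363.

# APPENDIX

## A Summary of Theoretical Results

**Table 1:** Bounds on the gradient norm, omitting logarithms and $K,\beta,\Delta$.

| Method | Gradient assumption | Curvature | Bound |
|---|---|---|---|
| Sha et al. [18] | Sub-Weibull | Smooth | $(\sqrt d/n\varepsilon)^{1/4}$ |
| Variance reduction [2, 17, 21] | Lipschitz | Smooth | $(\sqrt d/n\varepsilon)^{2/3}$ |
| DPZero [23] | Lipschitz | Bounded trace | $(n\varepsilon)^{-1/2}$ |
| Theorem 3.1 | Sub-Weibull | Smooth | $(\sqrt{\bar d}/n\varepsilon)^{2/3}$ |
| Theorem 3.1 | Sub-Weibull | Unknown, bounded traces, $j^{-a}$, $a>1$ | $(n\varepsilon)^{-2a/(3a+1)}$ |
| Corollary 4.3 | Sub-Weibull | Public, $j^{-a}$, $0<a<2$ | $(n\varepsilon)^{-a/(a+1)}$, optimal |

## B Theoretical Tools

**Lemma B.1.** *If $H_i$ is a curvature bound for $\ell_i$, then $\bar H$ is one for $L_S$. If $H$ is a curvature bound for a function $f$ that is bounded below, then for all $w,v$,*
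$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12\|v\|_H^2,\tag{6}$$
$$\langle\nabla f(w),v\rangle^2\le2\|v\|_H^2\,\big(f(w)-\inf f\big).\tag{7}$$

*Proof.* For the first claim, average (2) and apply Cauchy–Schwarz. Integrating (2) along a segment gives (6). For (7), apply (6) to $tv$ and optimize over $t\in\mathbb R$. □

**Lemma B.2.** *Under Assumption 2.1, if $\|\nabla L_S(w)\|\le2\sqrt{\beta\Delta}$, then*
$$\Big\|\frac1n\sum_i\mathrm{clip}_c(\nabla\ell_i(w))-\nabla L_S(w)\Big\|\le\frac{2c}{(n\varepsilon)^3}.$$

*Proof.* Write $\|\nabla\ell_i(w)-\nabla L_S(w)\|=Ky_i^\theta$ and $u=\theta+3\log(n\varepsilon)$. By (3), clipping moves the $i$-th gradient by at most $Ky_i^\theta\mathbf 1\{y_i>u\}$. The function $y^\theta e^{-y}$ decreases for $y\ge\theta$, so this is at most $Ku^\theta e^{-u}e^{y_i}$. The average of $e^{y_i}$ is at most $2$. □

**Lemma B.3** (a consequence of [11, Lemma 1]). *If $X\sim\mathcal N(0,\Sigma)$ and $x>0$, then $\|X\|^2\le2\operatorname{tr}\Sigma+3x\|\Sigma\|_{\rm op}$ with probability at least $1-e^{-x}$.*

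**Lemma B.4** (cf. [10]). *Suppose that, given the past, the $t$-th release of an algorithm is Gaussian with a fixed covariance $\Sigma_t$, and its means on two neighboring datasets differ by $m_t$. If $\sum_t\|m_t\|^2_{\Sigma_t^{-1}}\le2\rho$ for every history, then the algorithm is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $R$ be the likelihood ratio of the transcript, and let $\nu>1$. Conditioning on one release at a time shows that
$$R^\nu\exp\Big(-\tfrac{\nu(\nu-1)}2\sum_t\|m_t\|^2_{\Sigma_t^{-1}}\Big)$$
has mean $1$ under the second dataset. Hence the Rényi divergence of every order $\nu$ is at most $\nu\rho$. By [4, Proposition 1.3], this implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. The first parameter is at most $\varepsilon$. □

## C Convergence with Unknown Curvature

*Proof of Theorem 3.1.* We analyze the run in which the indicators of step 3 are removed. At the end, we show that it coincides with the true run.

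Put $\nabla_t=\nabla L_S(w_t)$ and $\kappa=\alpha/12$. For a time $t$, let $s=q\lfloor t/q\rfloor$ be the most recent refresh. By telescoping,
$$g_t=\nabla_t+b_t+e_t.$$
Here $b_t$ is the clipping bias. The noise $e_t$ is an isotropic Gaussian with coordinate variance at most $2q\sigma^2$, and it is independent of $w_s$.

From (3) and (4), we have $q\le2c/\alpha$ and $T\le17\beta\Delta/\alpha^2\le n^2$. Moreover,
$$2q\sigma^2\bar d\le128\big(20c\beta\Delta/\alpha+c^2\big)\varphi(\bar d)^2=O(\alpha^2/C^2).\tag{8}$$
By Lemma B.2 and (4), $\|b_t\|\le\kappa$ whenever $\|\nabla_t\|\le2\sqrt{\beta\Delta}$.

**(1) The good event.** Let $\lambda=\beta/q$. Let $\Pi$ project onto the eigenvectors of $\bar H$ with eigenvalue above $\lambda$, and let $\Pi'=I-\Pi$. Then
$$\operatorname{rank}\Pi+\operatorname{tr}(\Pi'\bar H)/\lambda\le2d_\alpha,\qquad\|\Pi'v\|_{\bar H}\le\sqrt\lambda\,\|v\|.$$
Fix a $(\kappa/\beta)$-net $\mathcal X$ of the ball of radius $qc/\beta$ in the range of $\Pi$. It can be chosen with $|\mathcal X|\le(3qc/\kappa)^{\operatorname{rank}\Pi}$, so $\log|\mathcal X|=O(d_\alpha\log(c/\alpha))$.

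If the minimum defining $\bar d$ is attained by $d$, take $\Pi=I$ instead. Then (10) below is vacuous and needs no union bound.

Now apply Lemma B.3, the scalar Gaussian tail bound conditional on $w_s$, and (8). With probability at least $1-\gamma$, the following hold for all $t<T$, all $i$ and all $x\in\mathcal X$:
$$\|\Pi e_t\|\le\kappa,\qquad\|\Pi'e_t\|_{\bar H}\le\sqrt\lambda\,\kappa,\qquad\|e_t\|_{H_i}\le\sqrt\beta\,\kappa,\tag{9}$$
$$|\langle\nabla L_S(w_s+x),\Pi'e_t\rangle|\le\kappa\,\|\Pi'\nabla L_S(w_s+x)\|.\tag{10}$$
On this event, we prove by induction that $\|\nabla_t\|\le2\sqrt{\beta\Delta}$. The case $t=0$ follows from (7). Assume the bound for all $t\le\tau$, where $\tau<T$.

**(2) Correlation between gradient and noise.** Fix $t\le\tau$. We have
$$\|\Pi(w_t-w_s)\|\le\frac{q\,(2\sqrt{\beta\Delta}+2\kappa)}{4\beta}\le\frac{qc}\beta .$$
Choose $x\in\mathcal X$ within $\kappa/\beta$ of $\Pi(w_t-w_s)$, and put $y=w_t-w_s-x$. Then $\|\Pi y\|\le\kappa/\beta$ and $\Pi'y=-\frac1{4\beta}\sum_{s\le j<t}\Pi'g_j$. By (9),
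$$r_t:=\sqrt\lambda\,\|y\|_{\bar H}\le\kappa+\frac{\lambda}{4\beta}\sum_{s\le j<t}(\|\nabla_j\|+2\kappa)\le2\kappa+\frac1{4q}\sum_{s\le j<t}\|\nabla_j\|.$$
Applying (2) to $L_S$ gives
$$\|\Pi'(\nabla_t-\nabla L_S(w_s+x))\|\le r_t,\qquad|\langle\nabla_t-\nabla L_S(w_s+x),\Pi'e_t\rangle|\le\kappa r_t.$$
Together with (9) and (10), these yield $|\langle\nabla_t,e_t\rangle|\le2\kappa\|\nabla_t\|+2\kappa r_t$. Each $\|\nabla_j\|$ occurs in the bound on $r_t$ for fewer than $q$ values of $t$. Therefore
$$\sum_{t\le\tau}|\langle\nabla_t,e_t\rangle|\le\sum_{t\le\tau}\big(3\kappa\|\nabla_t\|+4\kappa^2\big).\tag{11}$$

**(3) Descent.** By (9), $\|g_t\|_{H_i}\le\sqrt\beta(\|\nabla_t\|+2\kappa)$ for every $i$, so the same bound holds for $\bar H$. Summing (6) and using (11),
$$\begin{aligned}L_S(w_{\tau+1})-L_S(0)&\le\frac1{4\beta}\sum_{t\le\tau}\Big(-\|\nabla_t\|^2+4\kappa\|\nabla_t\|+4\kappa^2+\tfrac18(\|\nabla_t\|+2\kappa)^2\Big)\\&\le\frac1{4\beta}\sum_{t\le\tau}\Big(-\tfrac12\|\nabla_t\|^2+21\kappa^2\Big)\\&\le\Delta-\frac1{8\beta}\sum_{t\le\tau}\|\nabla_t\|^2.\end{aligned}$$
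Thus $L_S(w_{\tau+1})-\inf L_S\le2\Delta$, and (7) completes the induction. Taking $\tau=T-1$ gives
$$\sum_{t<T}\|\nabla_t\|^2\le16\beta\Delta\le T\alpha^2.\tag{12}$$

**(4) No record is stopped.** The refresh steps spend at most
$$(T/q+1)\,c^2/q\le T\alpha^2+c\alpha\le17\beta\Delta+c\alpha$$
of a record's budget. At any other step, since clipping is 1-Lipschitz,
$$\|u_{i,t+1}\|\le\sqrt\beta\,\|w_{t+1}-w_t\|_{H_i}\le\tfrac14(\|\nabla_t\|+2\kappa).$$
By (12), these steps spend at most $2\beta\Delta+T\kappa^2/2\le3\beta\Delta$. The total is at most $B$. Hence the two runs coincide on the good event, and (12) proves the theorem. □

## D Convergence of Spectral Clipping

*Proof of Theorem 4.1.* If $\alpha\ge\sqrt{2\beta\Delta}$, the claim follows from (7). Otherwise $\alpha\le c$, so $0\prec\Gamma\preceq I/4$. By (5), also $T\le48\beta\Delta/\alpha^2\le(n\varepsilon)^2$.

**(1) Error recursion.** Every step has $\|w_{t+1}-w_t\|_H=\eta$. By (2), each projected gradient difference has $H^{-1}$-norm at most $\eta$, so $\mathrm{clip}^H_\eta$ never acts.

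Let $e_t=g_t-P\nabla L_S(w_t)$ and $b_t=G(w_t)-P\nabla L_S(w_t)$. Let $\zeta_t$ be the Gaussian added to $g_t$. Then
$$e_0=b_0+\zeta_0,\qquad e_{t+1}=(I-\Gamma)e_t+\Gamma b_t+\zeta_{t+1}.$$
Draw all the $\zeta_t$ in advance, and put $X_t=\sum_{j\le t}(I-\Gamma)^{t-j}\zeta_j$. Unrolling the recursion gives
$$\|e_t\|\le\|X_t\|+(t+1)\max_{j\le t}\|b_j\|.\tag{13}$$

**(2) The noise.** Since $\sum_{j\ge0}(I-\Gamma)^{2j}\preceq\Gamma^{-1}$ and all the matrices commute,
$$\operatorname{Cov}(X_t)\preceq\sigma_0^2I+\sigma^2H\Gamma^{-1}=\varphi(1)^2\Big(64c^2I+\frac{3072\,c\beta\Delta}{\alpha}\,(H/\beta)^{1/2}\Big).$$
On $V$, the matrix $(H/\beta)^{1/2}$ has trace $s_D$ and operator norm $1$. Apply Lemma B.3 with $x=\log(T/\gamma)\le2\iota$. With probability at least $1-\gamma$, for all $t<T$,
$$\|X_t\|^2=O\Big(c^2\varphi(D+\iota)^2+\frac{c\beta\Delta}\alpha\,\varphi(s_D+\iota)^2\Big)\le(\alpha/8)^2.$$
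The last inequality uses (5). We work on this event.

**(3) Descent.** Suppose $L_S(w_j)\le L_S(0)$ for all $j\le t$, where $t<T$. By (7), Lemma B.2 applies at these points. Then (13) gives
$$\|e_t\|\le\alpha/8+2c/(n\varepsilon)\le\alpha/4.$$
So $P\nabla L_S(w_t)$ lies in the ball of step 2.

Suppose the algorithm does not stop at time $t$. Then $\|h_t\|\ge\alpha/4$, and hence $\|h_t\|_{H^{-1}}\ge\eta$. The optimality of $h_t$ over a convex set gives $\langle P\nabla L_S(w_t)-h_t,H^{-1}h_t\rangle\ge0$. By (6),
$$L_S(w_{t+1})\le L_S(w_t)-\eta\|h_t\|_{H^{-1}}+\eta^2/2\le L_S(w_t)-\eta^2/2.$$
This continues the induction. Since $T\eta^2/2>\Delta$, the algorithm stops at some $t<T$.

**(4) The output.** At that time, $\|P\nabla L_S(w_t)\|\le\alpha/2+\alpha/4$. Applying (7) to unit vectors orthogonal to $V$ gives
$$\|(I-P)\nabla L_S(w_t)\|\le\sqrt{2\lambda_{D+1}\Delta}\le\alpha/4.$$
Hence $\|\nabla L_S(w_t)\|\le\alpha$. □

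## E Lower Bound

*Proof of Theorem 4.2.* We may assume $\lambda_D>0$. Write $\Lambda=\log(1/\delta)$ and $\psi=\varphi(D)$, and set
$$k=\big\lfloor\sqrt{D/\Lambda}/50\big\rfloor\ge1,\qquad g=\lceil\Lambda/(11\varepsilon)\rceil,\qquad m=gk.$$
Then $\psi/1100\le m/n\le\psi/25\le1/400$. Define
$$R=K\Big(\frac{\log(1/\psi)}{3\theta}\Big)^\theta,\qquad A=\min\Big\{\sqrt{2\lambda_D\Delta},\ \frac{Rm}{2n}\Big\}.$$
It suffices to show that no private algorithm achieves error $A/10$ with probability $9/10$ on every admissible dataset.

**(1) The instance.** Identify $V$ with $\mathbb R^D$. For $z\in\{\pm1\}^D\cup\{0\}$, let
$$\ell(w,z)=\frac{\lambda_D}2\|Pw\|^2-\frac{An}{m\sqrt D}\langle z,Pw\rangle .$$
Its Hessian is $\lambda_DP\preceq H$, so $H$ is a curvature bound.

Given $x_1,\dots,x_k\in\{\pm1\}^D$ with mean $\bar x$, let $S$ consist of $g$ copies of each $x_i$ and $n-m$ zeros. Then
$$\nabla L_S(w)=\lambda_DPw-A\bar x/\sqrt D,$$
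and the initial gap is at most $A^2/(2\lambda_D)\le\Delta$.

The gradient noise is at most $R$ for the nonzero records, and at most $A\le R\psi$ for the zeros. Since $\psi^{1/\theta}\log(1/\psi)\le\theta/e$, the average in Assumption 2.1 is at most
$$\frac\psi{25}\,\psi^{-1/(3\theta)}+\exp\Big(\frac{\psi^{1/\theta}\log(1/\psi)}{3\theta}\Big)\le\frac1{25}+e^{1/(3e)}<2.$$
So every such dataset is admissible.

**(2) Accuracy forces correlation.** Suppose an algorithm has error at most $A/10$ with probability $9/10$ on every such dataset. Let $\hat x$ be the projection of $\sqrt D\lambda_DP\hat w/A$ onto $[-1,1]^D$.

On success, $\|\hat x-\bar x\|\le\sqrt D/10$, so $\langle\hat x,\bar x\rangle\ge\|\bar x\|^2-D/10$. In every case, $\langle\hat x,\bar x\rangle\ge-D$.

Draw $\mu$ uniformly from $[-1,1]^D$. Given $\mu$, draw the $x_i$ independently, with independent coordinates and mean $\mu$. Then $\mathbb E\|\bar x\|^2\ge D/3$, and so
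$$\mathbb E\langle\hat x,\bar x\rangle\ge0.9\,(D/3-D/10)-0.1D=0.11D.$$
The posterior mean of $\mu$ is $k\bar x/(k+2)$. With $Z_i=\langle\hat x,x_i-\mu\rangle$, it follows that
$$\sum_i\mathbb EZ_i=\frac{2k}{k+2}\,\mathbb E\langle\hat x,\bar x\rangle\ge\frac D{15}.\tag{14}$$

**(3) Privacy forbids it.** Define $Z_i'$ in the same way, but run the algorithm with the $g$ copies of $x_i$ replaced by zeros. Given $\mu$, its output is then independent of $x_i$. Hoeffding's inequality gives $\mathbb P(Z_i'>\sqrt{2D\Lambda})\le\delta$.

Applying Definition 2.1 $g$ times, and using $\delta\le n^{-1.1}$, we get
$$\mathbb P\big(Z_i>\sqrt{2D\Lambda}\big)\le e^{g\varepsilon}(g+1)\delta\le2eg\,\delta^{10/11}\le2eg/n.$$
Since $Z_i\le2D$,
$$\sum_i\mathbb EZ_i\le k\sqrt{2D\Lambda}+\frac{4eDm}n\le D\Big(\frac{\sqrt2}{50}+\frac e{100}\Big)<\frac D{15}.$$
This contradicts (14). □
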